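\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{case}{Special case}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\cN}{\mathcal N}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Sym}{\mathrm{Sym}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Asymptotic Price of Covariate Selection in Randomized Trials with a Constant Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a trial records many baseline covariates, the influential ones may have to be found from its own outcomes. Existing guarantees of optimal precision require this search to succeed. In this article, we determine the attainable precision for a constant treatment effect when it need not succeed. First, take any fixed population of $n$ patients with bounded mean square outcome, and any $M=e^{O(n)}$ linear working models of dimension $o(n)$ whose smallest residual variance $\sigma^2$ is bounded away from zero. We construct an estimator whose mean squared error under complete randomization is at most $\{4\sigma^2M^{2/n}+o(1)\}/n$, with no assumption on the covariates. Second, this factor is exact. If $s$ of $p$ covariates are influential, $p/s\to\infty$ and $2s\log(p/s)/n\to c\in(0,\infty)$, then under a moment bound the minimax risk over all sequential designs and estimators is $\{4\sigma^2e^c+o(1)\}/n$. Third, for a Gaussian linear model with independent covariates, bounded signal and $p/n\to\infty$, we find the efficiency bound for every configuration of coefficient sizes, up to an arbitrarily small relative change in $n$. An adaptive randomization procedure attains it with the difference in means. Both procedures use exhaustive search.
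\end{abstract}

\section{Introduction}

Covariate-adaptive randomization (CAR) improves a treatment comparison by keeping prognostic covariates balanced between the arms \citep{pocock1975,hu2012,ma2024,qin2024}. Suppose that the treatment effect is constant and that the covariates leave a residual variance $\sigma^2$. If the right covariates are balanced, the difference in means of $n$ patients has asymptotic variance $4\sigma^2/n$. This is the efficiency bound of \citet{hahn1998}, which has been extended to adaptive experiments by \citet{armstrong2022} and \citet{li2026}. Balance becomes harder as the number $p$ of covariates grows; see \citet{tao2026} for rates and \citet{cytrynbaum2026} for impossibility results.

One response is to learn from the accumulating outcomes what should be balanced. \citet{zhang2022} select discrete covariates during the trial. \citet{guo2024}, whose work is our starting point, propose the {\sf ARCS} procedure, which alternates Lasso selection with balancing. They derive the variance $4\sigma^2/n$ for a bounded number $s$ of influential covariates, under restricted eigenvalue and minimum signal conditions. \citet{zhang2026} balance a learned score. They obtain the same variance when the score is consistent, and otherwise express the variance through the error of the learner that was used. The theory of adjustment at the analysis stage is parallel: the variance $4\sigma^2/n$ is reached when the regression function is estimated consistently \citep{bloniarz2016,wager2016,liu2023}.

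These results do not say what precision is possible when the trial is too small to identify its influential covariates. For sparse linear models this happens when $s\log(p/s)$ is comparable to $n$. The corresponding estimation problem has been studied for Gaussian covariates. \citet{verzelen2012} shows that the minimax prediction error grows exponentially in $s\log(p/s)/n$, with unspecified constants, and \citet{guoghosh2024} find the sharp constant when this ratio tends to zero. Sharp recovery thresholds under specific priors are given by \citet{scarlett2017}, \citet{reeves2019} and \citet{luneau2020}. A trial differs from that problem in two ways. Its covariates can be of any type, and its assignments can react to all earlier covariates and outcomes. To our knowledge, no exact efficiency bound for a treatment effect is available in this regime.

In this article, we show that choosing among $M$ working models multiplies the variance by at most $M^{2/n}$, whatever the covariates are, and that no sequential design can lower this factor in general. When the models are the subsets of $s$ covariates, the best variance that can be guaranteed is asymptotically
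\[
\frac{4\sigma^2}{n}\Big(\frac ps\Big)^{2s/n}.
\]
The upper bound (Theorem~\ref{thm:free}) holds for a fixed population with bounded mean square outcome, models of dimension $o(n)$ and residual variance bounded away from zero. It needs no eigenvalue, signal strength or distributional condition, and it comes with a confidence interval. Its proof does not estimate a regression function. It converts the logarithmic loss of a sequence of predictive distributions directly into a standard error.

We then ask which covariates can usefully be selected. For a Gaussian linear model with independent covariates, bounded signal and $p/n\to\infty$, the answer is given by an information criterion. Let $v_k$ be the variance left by the $k$ strongest covariates, and let $k$ minimize $n\log v_k+2k\log(p/n)$. Up to an arbitrarily small relative change in $n$, no sequential design and estimator can beat $4v_k/n$ without knowing the positions and signs of the coefficients (Theorem~\ref{thm:lower}). A design that selects and then balances attains this value with the difference in means (Theorem~\ref{thm:design}). Neither theorem assumes sparsity.

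Section~\ref{sec:framework} describes the setting and the two procedures. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $P_L$ for the orthogonal projection onto a subspace $L$, and $x_J$ for the coordinates of $x$ in a set $J$. The density of $\cN(0,u)$ is $\varphi_u$, with $\varphi=\varphi_1$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout, $B\ge1$ is a fixed constant, $C$ is a constant that may change between lines, and limits are taken as $n\to\infty$.

\section{Framework}\label{sec:framework}

Patient $i\in\{1,\dots,n\}$ has covariates $X_i\in\R^p$ and receives treatment $T_i\in\{0,1\}$. Put $S_i=2T_i-1$. The treatment effect $\tau$ is the same for all patients, so the observed outcome is
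\begin{equation}\label{eq:model}
Y_i=Z_i+\theta S_i,\qquad \theta=\tau/2,
\end{equation}
where $Z_i$ is the average of the two potential outcomes. A \emph{sequential design} makes $S_i$ a function of $X_i$, of $(X_j,S_j,Y_j)_{j<i}$ and of independent external randomness. This class contains CAR, response-adaptive randomization and {\sf ARCS}, provided each patient is assigned before the next one is seen. \emph{Complete randomization} uses independent fair coins.

\subsection{An estimator for arbitrary covariates}

A working model is a linear subspace $L$ of $\R^n$, such as the span of some columns of the covariate matrix or of any functions of the covariates. Let $\mathcal M$ be a finite family of working models of dimension at most $d$, where $d\ge1$, with positive weights $w_L$ that sum to one. The family and the weights may depend on the covariates, but not on the assignments or observed outcomes.

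For each $L$, fix a $(d/\sqrt n)$-net of the ball $\{f\in L:\|f\|^2\le Bn\}$ with at most $(1+2\sqrt B\,n/d)^d$ points. Such a net exists by the usual volume bound. Let $\Pi$ be the following law of a pair $(f,u)$: draw $L$ with probability $w_L$, draw $f$ uniformly from its net, and draw $u$ uniformly from $\{1/B+j/n:j=0,\dots,\lceil Bn\rceil\}$. The \emph{normal-scores estimator} is computed as follows.

\begin{itemize}
\item[(1)] Let $n_0=\lceil n^{7/8}\rceil$, $n'=n-n_0$ and $\tilde\theta=n_0^{-1}\sum_{i\le n_0}S_iY_i$. For $i>n_0$ put $G_i=Y_i-\tilde\theta S_i+\zeta_i$, where the $\zeta_i$ are independent and uniform on $[-\omega,\omega]$, with $\omega=n^{-1/12}$.

\item[(2)] For $i>n_0$, form the posterior $\Pi_i(f,u)\propto\Pi(f,u)\prod_{n_0<j<i}\varphi_u(G_j-f_j)$, and define
\[
Q_i(y)=\sum_{f,u}\Pi_i(f,u)\,\Phi\Big(\frac{y-f_i}{\sqrt u}\Big),\qquad \psi_i(y)=\Phi^{-1}\{Q_i(y)\}.
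\]
Let $h_i$ be $\psi_i$ truncated to $[-\log n,\log n]$, and let $h_i'=\psi_i'\,1\{|\psi_i|<\log n\}$.

\item[(3)] With sums over $i>n_0$, put $A=\sum h_i(G_i)^2/n'$ and $D=\max\{\sum h_i'(G_i)/n',\,1/\log n\}$. Report $\hat\tau_{\sf NS}=2\hat\theta$ and $\hat v$, where
\[
\hat\theta=\tilde\theta+\frac{\sum S_ih_i(G_i)}{n'D},\qquad \hat v=\frac{A+1/\log n}{D^2}.
\]
\end{itemize}

\begin{rem}
The value $Q_i(G_i)$ is the sequential probability integral transform used by \citet{dawid1984}. Normal scores are classical in two-sample problems \citep{chernoff1958}, and randomization inference from transformed residuals is developed by \citet{rosenbaum2002}. The pilot estimate, the added noise and the truncation are technical devices. Averaging $\hat\tau_{\sf NS}$ over the added noise cannot increase its mean squared error.
\end{rem}

\subsection{A design that selects and balances}

For this design, let $n$ be even and $p/n$ large. Define
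\[
\lambda=\log(p/n),\qquad K=\lfloor\min(\lambda,n)^{1/5}\rfloor,\qquad \bar k=\lfloor Kn/\lambda\rfloor .
\]
Note that $\lambda\ge K^5$ and $\bar k\le n/K^4$, and that $K\to\infty$ when $p/n\to\infty$. Consecutive patients form pairs, and the pairs are allotted cyclically to $K$ groups. The second patient of a pair always receives the opposite treatment to the first.

\begin{itemize}
\item[(1)] Let $n_1=\lfloor (K-1)n/(2K^2)\rfloor$. In the first $n_1$ pairs of each group, assign the first patient by a fair coin. Observe the outcomes of this stage.

\item[(2)] For each group $g$, use the first-stage patients of the other $K-1$ groups. Let $\RSS_J$ be the residual sum of squares from regressing their outcomes on the covariates in $J$ and on the $2(K-1)$ group-by-arm indicators. With $N=2(n_1-1)(K-1)$ and ties broken in a fixed order, select
\begin{equation}\label{eq:select}
\widehat J_g=\mathop{\arg\min}_{|J|\le\bar k}\big\{N\log(\RSS_J/N)+2\lambda|J|\big\}.
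\end{equation}

\item[(3)] When the first patient $i$ of a later pair in group $g$ arrives, compute $\Lambda=\sum_lS_lX_{l,\widehat J_g}$ over all earlier patients $l$ of that group. For a fixed $\rho\in(1/2,1)$, set $S_i=1$ with probability $\rho$, $1/2$ or $1-\rho$ according as $\Lambda^\top X_{i,\widehat J_g}$ is negative, zero or positive.
\end{itemize}
The estimator is the difference in means, $\hat\tau_{\sf DM}=(2/n)\sum_{i=1}^nS_iY_i$.

\begin{rem}
Criterion (\ref{eq:select}) is a variant of the extended BIC of \citet{chen2008}. Step (3) is the biased coin of \citet{efron1971}. As in {\sf ARCS}, the imbalance includes the patients assigned before the selection, so a short second stage can repair a long first stage. Unlike in {\sf ARCS}, the outcomes of a group never influence what is balanced in that group. The design does not use $B$, the error variance or a sparsity level.
\end{rem}

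\section{Theoretical results}\label{sec:theory}

\subsection{The price of selection in an arbitrary population}

\begin{assump}\label{as:free}
The covariates and $Z=(Z_1,\dots,Z_n)^\top$ are fixed, with $\|Z\|^2\le Bn$. The working models satisfy $d=o(n)$ and $\max_Lw_L\ge e^{-Bn}$.
\end{assump}

Define the residual variance of a model, floored at $1/B$, and its best penalized value:
\[
\sigma_L^2=\max\{n^{-1}\|Z-P_LZ\|^2,\ 1/B\},\qquad \bar v=\min_{L\in\mathcal M}\,w_L^{-2/n}\sigma_L^2 .
\]

\begin{thm}[Price of selection]\label{thm:free}
Under (\ref{eq:model}), Assumption~\ref{as:free} and complete randomization, the following hold uniformly in the population, in $\tau$, and in the family and its weights.
\begin{itemize}
\item[(a)] $n\,\E(\hat\tau_{\sf NS}-\tau)^2\le4\bar v+o(1)$.
\item[(b)] With probability at least $1-2\exp\{-n^{1/12}/(2B)\}$, we have $\hat v\le\bar v+o(1)$. For fixed $\alpha\in(0,1)$, the interval $\hat\tau_{\sf NS}\pm2z_{\alpha/2}\sqrt{\hat v/n}$ covers $\tau$ with probability at least $1-\alpha-o(1)$.
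\end{itemize}
\end{thm}

Equal weights on $M$ models give $\bar v=M^{2/n}\min_L\sigma_L^2$. For covariate selection with $d\le p$, give each subset $J$ of size at most $d$ the weight $\{(d+1)\binom p{|J|}\}^{-1}$. Then $\bar v=\min_{|J|\le d}\binom p{|J|}^{2/n}\sigma_J^2+o(1)$, where $\sigma_J^2$ is the floored residual variance on the covariates in $J$. Thus the number of influential covariates need not be known. The covariates may be discrete, heavy tailed or collinear, and no model needs to be correct. The bound holds even if each influential covariate is nonzero for only one patient, so that the other patients carry no information about its coefficient.

\subsection{The efficiency bound for sequential designs}

\begin{assump}\label{as:gauss}
We have $Z_i=\mu+X_i^\top\beta+\varepsilon_i$, where all $X_i\sim\cN(0,I_p)$ and $\varepsilon_i\sim\cN(0,\sigma^2)$ are independent. Moreover $\|\beta\|^2\le B$, $1/B\le\sigma^2\le B$ and $p/n\to\infty$.
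\end{assump}

Let $v(J)=\sigma^2+\sum_{j\notin J}\beta_j^2$ and $v_k=\min_{|J|=k}v(J)$. For $x>0$ define
\begin{equation}\label{eq:V}
k(x)=\mathop{\arg\min}_{0\le k\le p}\{x\log v_k+2\lambda k\},\qquad V(x)=v_{k(x)},
\end{equation}
taking the smallest minimizer. The function $V$ is nonincreasing. Let $\mathcal O(\beta)$ be the set of vectors obtained from $\beta$ by permuting coordinates and changing signs.

\begin{thm}[Efficiency bound]\label{thm:lower}
Suppose (\ref{eq:model}) and Assumption~\ref{as:gauss} hold. Fix $\eta\in(0,1)$ and a sequence $r_n$ with $\sqrt n\,r_n\to\infty$. For every $\tau_0$, every sequential design and every estimator $\hat\tau$,
\[
\max_{\beta'\in\mathcal O(\beta)}\ \sup_{|\tau-\tau_0|\le r_n}\ n\,\E_{\beta',\tau}(\hat\tau-\tau)^2\ \ge\ 4V\{(1+\eta)n\}-o(1).
\]
The design and the estimator may depend on $\mu$, $\sigma^2$, $\tau_0$ and $\mathcal O(\beta)$. The remainder is uniform in these quantities and in the procedure.
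\end{thm}

The bound applies to an experimenter who knows the sizes of all the coefficients. The next two results show that it is attained without this knowledge.

\begin{prop}[Variance left after selection]\label{prop:select}
Under (\ref{eq:model}) and Assumption~\ref{as:gauss}, for each fixed $\eta\in(0,1)$ the sets (\ref{eq:select}) satisfy $\E\,v(\widehat J_g)\le V\{(1-\eta)n\}+o(1)$, uniformly in $g$ and in the parameters.
\end{prop}

\begin{thm}[Optimal precision by design]\label{thm:design}
Suppose (\ref{eq:model}) holds and the design of Section~2.2 is used.
\begin{itemize}
\item[(a)] In every fixed population, the joint law of the $K$ sums $\Xi_g=\sum_{i\in\text{group }g}S_iZ_i$ is invariant under changing the sign of any one of them. In particular, $\hat\tau_{\sf DM}$ is unbiased.
\item[(b)] Under Assumption~\ref{as:gauss}, for each fixed $\eta\in(0,1)$ and uniformly in the parameters,
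\[
n\,\E(\hat\tau_{\sf DM}-\tau)^2\le4V\{(1-\eta)n\}+o(1).
\]
\end{itemize}
\end{thm}

Theorems~\ref{thm:lower} and~\ref{thm:design} identify $4V(n)/n$ as the best variance, except when $V$ changes abruptly near $n$. An optimal trial is as precise as one that is told the $k(n)$ strongest covariates, balances them perfectly and ignores the rest. The $\Xi_g$ can be computed under any hypothesized value of $\tau$, so part (a) also gives an exact sign-change test, whether or not Assumption~\ref{as:gauss} holds.

For independent coefficients with a finitely supported law and a nonzero fraction of order $p^{-a}$, $0<a<1/9$, \citet{luneau2020} obtained the analogue of (\ref{eq:V}) for the Bayes error in estimating $\beta$. Here the coefficient sizes are arbitrary, the target is the treatment effect at the scale $n^{-1/2}$, and the bound covers adaptive assignment.

\begin{case}[Equal coefficients]\label{case:equal}
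Let $\beta$ have $s$ nonzero coordinates of equal size, with $\|\beta\|=r$. The criterion in (\ref{eq:V}) is concave on $[0,s]$ and increasing afterwards. Hence $V(x)=\sigma^2$ if $x\log(1+r^2/\sigma^2)>2s\lambda$, and $V(x)=\sigma^2+r^2$ otherwise. Above this threshold the variance $4\sigma^2/n$ is attainable. Below it, no sequential design improves to first order on ignoring the covariates. This is the counterpart for trials of the all-or-nothing transition of \citet{reeves2019}.
\end{case}

\begin{case}[Geometric decay]
Fix $r$ and $\sigma$, and let $\beta_j^2=r^2(e^{1/s}-1)e^{-j/s}$, where $s\to\infty$ and $2s\lambda/n\to c$ with $0<c<r^2/(\sigma^2+r^2)$. With $t=k/s$, the criterion at $x=n$, divided by $n$, tends to $\log(\sigma^2+r^2e^{-t})+ct$. Minimizing gives $V(n)\to\sigma^2/(1-c)$. This limit is continuous in $c$, so the best variance is $\{4\sigma^2/(1-c)+o(1)\}/n$.
\end{case}

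\subsection{Minimax precision}

Fix $\sigma^2>0$, $c\in(0,\infty)$ and $M_8\ge105(\sigma^2e^c)^4$. Let $\mathcal P$ be the class of all laws of $(X_1,Z_1)$ such that $\E Z_1^8\le M_8$ and $\E(Z_1-X_1^\top b)^2\le\sigma^2$ for some $b$ with at most $s$ nonzero coordinates.

\begin{cor}[The price is exact]\label{cor:minimax}
Let the patients be independent draws from a law in $\mathcal P$, and let (\ref{eq:model}) hold. If $p/s\to\infty$ and $2s\log(p/s)/n\to c$, then
\[
\inf\ \sup_{\mathcal P,\ \tau\in\R}\ n\,\E(\hat\tau-\tau)^2\longrightarrow4\sigma^2e^c,
\]
where the infimum is over all sequential designs and estimators. The limit is unchanged if the design is restricted to complete randomization, or if $\mathcal P$ is restricted to linear models with independent standard Gaussian covariates and $\cN(0,\sigma^2)$ errors.
\end{cor}

Independent Gaussian covariates are therefore least favorable. Collinearity and misspecification can make the influential covariates harder to identify, but they do not raise the minimax risk for the treatment effect.

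\section{Conclusion}\label{sec:conclusion}

When the influential covariates must be found within the trial, $4\sigma^2/n$ can be out of reach. For a constant treatment effect, we have shown that the worst-case cost of the search is the factor $(p/s)^{2s/n}$. For Gaussian linear models with independent covariates and $p/n\to\infty$, we have found the best variance for each configuration of coefficients, and a design that attains it with an unadjusted estimator.

Several questions remain. Both procedures search over exponentially many models, and their remainders vanish slowly. They are benchmarks, and we make no claim about their numerical performance. The best variance attainable in polynomial time may be larger. Our lower bound does not cover designs that see the covariates of later patients, and its sharp form for a given correlated covariate law is open. Finally, the normal-scores estimator weights patients unequally, so its guarantee does not extend as it stands to an average of heterogeneous effects.

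\begin{appendices}
\section{Proof of the Main Results}

All remainders below are uniform in the sense of the statement being proved, and $n$ is taken sufficiently large.

\subsection{Proof of Theorem~\ref{thm:free}: from logarithmic loss to variance}

We first bound $\hat v$ deterministically, and then show that it controls the error. Step 1 is the standard bound for mixture forecasters \citep{cesa2006}. Step 2 is an empirical version of the transport proof \citep{cordero2002} of the inequality of \citet{stam1959} between entropy and Fisher information.

Put $\delta=\theta-\tilde\theta=-n_0^{-1}\sum_{i\le n_0}S_iZ_i$. Hoeffding's inequality gives
\[
\p(|\delta|>n^{-1/3})\le2\exp\{-n_0^2n^{-2/3}/(2Bn)\}\le2\exp\{-n^{1/12}/(2B)\}.
\]
For all data we have
\begin{equation}\label{eq:crude}
|\hat\theta-\theta|\le|\delta|+\log^2n .
\end{equation}
Since $|\delta|\le\sqrt{Bn}$, the event $|\delta|>n^{-1/3}$ contributes $o(1/n)$ to the mean squared error. From now on we condition on the first $n_0$ assignments and assume $|\delta|\le n^{-1/3}$. Sums and products run over $i>n_0$, and $G_i=Z_i+\delta S_i+\zeta_i$.

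\textbf{Step 1: logarithmic loss.} Let $L$ attain $\bar v$. Assumption~\ref{as:free} gives $1/B\le\bar v\le Be^{2B}$, so $\log(1/w_L)=O(n)$. Choose $f$ in the net of $L$ within $d/\sqrt n$ of $P_LZ$, and a grid value $u$ within $1/n$ of $\sigma_L^2$. Then $\Pi(f,u)\ge w_Le^{-o(n)}$, because $d=o(n)$. Since $|G_i-Z_i|\le2\omega$, we also have $\sum(G_i-f_i)^2\le n(\sigma_L+d/n+2\omega)^2$. Let $q_i=Q_i'$. The product of the predictive densities equals the mixture likelihood, so $\prod q_i(G_i)\ge\Pi(f,u)\prod\varphi_u(G_i-f_i)$. Hence
\begin{equation}\label{eq:loss}
-\frac1{n'}\sum\log q_i(G_i)\le\frac12\log(2\pi e\bar v)+o(1).
\end{equation}

\textbf{Step 2: the variance estimate.} The function $I=\varphi\circ\Phi^{-1}$ is concave, as $I''=-1/I$. Every grid variance is at least $1/B$, so Jensen's inequality gives
\[
q_i(y)=\sum_{f,u}\Pi_i(f,u)\,u^{-1/2}I\Big\{\Phi\Big(\frac{y-f_i}{\sqrt u}\Big)\Big\}\le\sqrt B\,I\{Q_i(y)\}.
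\]
Since $q_i=\varphi(\psi_i)\psi_i'$ and $\varphi(\psi_i)=I(Q_i)$, it follows that $0<\psi_i'\le\sqrt B$ and
\[
\log\psi_i'=\log q_i+\tfrac12\log(2\pi)+\tfrac12\psi_i^2 .
\]
Let $A_0$ and $D_0$ be the averages of $\psi_i(G_i)^2$ and $\psi_i'(G_i)$. Averaging the last identity, and using (\ref{eq:loss}) and the concavity of the logarithm, we obtain
\begin{equation}\label{eq:stam}
D_0^2\ge\{1-o(1)\}\,e^{A_0-1}/\bar v .
\end{equation}
Thus $D_0$ is bounded away from zero. Also $A_0\le C$, because $D_0\le\sqrt B$. At most $n'A_0/\log^2n$ scores are truncated, so the average of the $h_i'(G_i)$ is $D_0-o(1)$. In particular, this average equals $D$. Finally, $A\le A_0\le e^{A_0-1}$, and (\ref{eq:stam}) yields
\begin{equation}\label{eq:vhat}
A/D^2\le\hat v\le\bar v+o(1).
\end{equation}

\textbf{Step 3: decoupling the assignments from the scores.} Given either value of $S_i$, the variable $G_i-Z_i$ has density $1/(2\omega)$ on $[-\omega+|\delta|,\omega-|\delta|]$. It falls outside this interval with probability $|\delta|/\omega$. Set $S_i^*=S_i$ if it falls inside, and let $S_i^*$ be a new fair sign otherwise. The triples $(S_i,S_i^*,G_i)$ are independent over $i$, and $S_i^*$ is a fair sign given $G_i$. So the $S_i^*$ are independent fair signs, independent of $G=(G_i)_{i>n_0}$. By the definition of $\hat\theta$,
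\begin{equation}\label{eq:expand}
\hat\theta-\theta=\frac{\sum S_i^*h_i(G_i)+\sum e_i}{n'D},\qquad e_i=(S_i-S_i^*)h_i(G_i)-\delta h_i'(G_i).
\end{equation}
Let $\E_{i-1}$ denote expectation given the earlier triples, which determine the function $h_i$. Then
\[
\E_{i-1}e_i^2\le8(\log n)^2|\delta|/\omega+2B\delta^2\le Cn^{-1/4}\log^2n .
\]
Put $F(t)=\E_{i-1}h_i(Z_i+t+\zeta_i)$. Its derivative is
\[
F'(t)=\E_{i-1}h_i'(Z_i+t+\zeta_i)=\frac{h_i(Z_i+t+\omega)-h_i(Z_i+t-\omega)}{2\omega},
\]
which is Lipschitz with constant $\sqrt B/\omega$. As $\E_{i-1}S_i^*h_i(G_i)=0$,
\[
|\E_{i-1}e_i|=\Big|\frac{F(\delta)-F(-\delta)}2-\delta\,\frac{F'(\delta)+F'(-\delta)}2\Big|\le\frac{\sqrt B\,\delta^2}\omega\le\sqrt B\,n^{-7/12}.
\]
Splitting $\sum e_i$ into a martingale and the sum of these means gives $\E(\sum e_i)^2\le Cn^{5/6}$.

\textbf{Step 4: conclusion.} The quantities $h_i(G_i)$, $A$ and $D$ are functions of $G$. Given $G$, the variable $T^*=\sum S_i^*h_i(G_i)/\sqrt{n'}$ has mean zero and variance $A$. Part (a) now follows from (\ref{eq:vhat}), (\ref{eq:expand}) and Minkowski's inequality. The first claim of (b) is (\ref{eq:vhat}). For the second,
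\[
\frac{\sqrt{n'}(\hat\theta-\theta)}{\sqrt{\hat v}}=\frac{T^*}{(A+1/\log n)^{1/2}}+o_p(1).
\]
If $A\ge(\log n)^{-2}$, the Berry--Esseen theorem puts the conditional distribution function of $T^*/\sqrt A$ within $C\log^2n/\sqrt n$ of $\Phi$. Otherwise the first term on the right has conditional variance at most $1/\log n$. Together with $n'/n\to1$, these two cases give coverage at least $1-\alpha-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: the efficiency bound}

We reveal the strongest coefficients and randomize the others. Lemmas~\ref{lem:kl} and~\ref{lem:score} show that slightly more than $n$ observations tell almost nothing about the effect of the remaining covariates. Lemma~\ref{lem:resample} uses the extra observations to show that an adaptive design cannot exploit that effect either.

Let $p/2\le p'\le p$, and let $\gamma\in\R^{p'}$ satisfy $\|\gamma\|^2\le B$ and $|\gamma_1|\ge|\gamma_2|\ge\cdots$, so that $\gamma_j^2\le B/j$. Put $u_j=\sigma^2+\sum_{l>j}\gamma_l^2$ and $v=u_0$. Let $b_j=\pm\gamma_{\varpi(j)}$, with independent fair signs and a uniform permutation $\varpi$. Given $b$, let $O_i=(X_i,Z_i)$ be independent, with $X_i\sim\cN(0,I_{p'})$ and $Z_i=X_i^\top b+\varepsilon_i$. Put $N_2=\lfloor(1+\eta)n\rfloor$, and assume
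\begin{equation}\label{eq:nothing}
N_2\log(v/u_j)\le2\lambda j\qquad\text{for all }0\le j\le p'.
\end{equation}

\begin{lemma}\label{lem:kl}
Under (\ref{eq:nothing}), the Kullback--Leibler divergence of the law of $(O_1,\dots,O_{N_2})$ from the law under which all $X_i\sim\cN(0,I_{p'})$ and $Z_i\sim\cN(0,v)$ are independent is $o(n)$.
\end{lemma}

\begin{proof}
In this proof write $N=N_2$, let $\X$ be the covariate matrix, and let $\E_b$ average over $b$ only. Put $\ell=\E_b\prod_i\varphi_{\sigma^2}(Z_i-X_i^\top b)$. By symmetry, the divergence equals $\E\log\ell+(N/2)\log(2\pi ev)$, where the data are generated with coefficient $\gamma$.

\textbf{Step 1.} Let $m=\lfloor n/K\rfloor$, and let $E$ be the span of $\gamma$ and the first $m$ coordinate vectors. Condition on $\mathcal G=\sigma(\X P_E,\varepsilon)$, which determines $Z$. For fixed $b$, with $u=\sigma^2+\|b-P_Eb\|^2$,
\[
\E\Big\{\prod_i\varphi_{\sigma^2}(Z_i-X_i^\top b)\,\Big|\,\mathcal G\Big\}=\prod_i\varphi_u(Z_i-X_i^\top P_Eb)\le\Big(\frac{2\pi e\|Z-\X P_Eb\|^2}N\Big)^{-N/2},
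\]
where the inequality maximizes over $u$. Put $a(b)=\sigma^2+\|\gamma-P_Eb\|^2$. The vector $Z-\X P_Eb=\varepsilon+\X(\gamma-P_Eb)$ is the image of a vector of squared length $a(b)$ under one standard Gaussian matrix, which has $N$ rows and at most $m+2$ columns. The smallest singular value of that matrix is at least $\sqrt N-\sqrt{m+2}-t$ with probability at least $1-e^{-t^2/2}$ \citep{davidson2001}. Take $t=n^{1/4}$, and use $\ell\le(2\pi\sigma^2)^{-N/2}$ on the exceptional event. Since $1/B\le a(b)\le5B$, conditional Jensen's inequality gives
\[
\E\log\ell\le-(N/2)\log(2\pi e)+\log\E_b\,a(b)^{-N/2}+o(n).
\]
It remains to show that $\E_b\,a(b)^{-N/2}\le v^{-N/2}e^{o(n)}$.

\textbf{Step 2.} Put $m'=\lfloor n/K^2\rfloor$ and
\[
\nu=|\{j\le m:\varpi(j)\le n\}|,\qquad \Gamma=\sum_{j>m,\ \varpi(j)>m'}\gamma_jb_j .
\]
The definition of $E$ implies
\[
a(b)\ge\sigma^2+\sum_{j\le m}(\gamma_j-b_j)^2+\sum_{j>m}\gamma_j^2-2\sum_{j>m}\gamma_jb_j .
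\]
In the first sum keep only the indices with $\varpi(j)>n$. Over these, $\sum b_j^2\le Bm/n\le B/K$, so $\sum|\gamma_jb_j|\le B/\sqrt K$. In the last sum, at most $m'$ indices have $\varpi(j)\le m'$. Over these, $\sum\gamma_j^2\le Bm'/(m+1)\le B/K$, so again $\sum|\gamma_jb_j|\le B/\sqrt K$. Only $\nu$ of the terms $\gamma_j^2$ have been dropped. Therefore
\begin{equation}\label{eq:ab}
a(b)\ge u_\nu-4B/\sqrt K-2\Gamma .
\end{equation}

\textbf{Step 3.} For $j\le m$, we have $\p(\nu\ge j)\le\binom mj(n/p')^j\le4^me^{-\lambda j}$. Next put $\tilde\gamma_l=|\gamma_l|1\{l>m'\}$. A uniformly permuted vector is negatively associated, so the mean of a product of nonnegative increasing functions of distinct coordinates is at most the product of the means \citep{joagdev1983}. For $j>m$ we have $|\gamma_j|\tilde\gamma_l\le BK^2/n$. Using $\cosh y\le1+y^2e^{|y|}/2$, we get for each fixed $t>0$
\[
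\E_be^{tn\Gamma}\le\prod_{j>m}\frac1{p'}\sum_l\cosh(tn\gamma_j\tilde\gamma_l)\le\exp\big(t^2B^2n\,e^{tBK^2-\lambda}\big)=e^{o(n)},
\]
because $\lambda\ge K^5$. Fix $0<\epsilon<1/(3B)$. On $\{\Gamma\le\epsilon\}$, (\ref{eq:ab}) gives $a(b)\ge(1-3B\epsilon)u_\nu$. Elsewhere we use $a(b)\ge\sigma^2$. By (\ref{eq:nothing}), $e^{-\lambda j}u_j^{-N/2}\le v^{-N/2}$. Hence
\[
\E_b\,a(b)^{-N/2}\le\sigma^{-N}e^{-t\epsilon n+o(n)}+(m+1)4^m(1-3B\epsilon)^{-N/2}v^{-N/2}.
\]
Since $v/\sigma^2\le1+B^2$, the first term is at most $v^{-N/2}$ when $t$ is large. As $m=o(n)$ and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:score}
Let $N_1=\lfloor(1+\eta/2)n\rfloor$ and $\xi_i=\varepsilon_i/\sigma^2-Z_i/v$. Under (\ref{eq:nothing}),
\[
\max_{i\le N_1}\E\big[\{\E(\xi_i\mid O_1,\dots,O_{N_1})\}^2\big]=o(1).
\]
\end{lemma}

\begin{proof}
Let $\kappa_t$ be the mutual information between $Z_t$ and $(X_t,O_1,\dots,O_{t-1})$. Since $Z_t\sim\cN(0,v)$, the divergence in Lemma~\ref{lem:kl} equals $\sum_{t\le N_2}\kappa_t$. Exchangeability makes $\kappa_t$ nondecreasing, so $\kappa_{N_1}=o(1)$. It also lets us take $i=N_1$.

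Let $q$ be the conditional density of $Z_i$ given $(X_i,O_1,\dots,O_{i-1})$, and put $f=q-\varphi_v$. Pinsker's inequality gives $\E\int|f|=o(1)$. The density $q$ is a location mixture of $\varphi_{\sigma^2}$, so $\E(\varepsilon_i/\sigma^2\mid O_1,\dots,O_i)=-q'(Z_i)/q(Z_i)$. Since $\varphi_v'(z)+z\varphi_v(z)/v=0$,
\[
\E\big|\E(\xi_i\mid O_1,\dots,O_i)\big|=\E\int|f'(z)+zf(z)/v|\,dz .
\]
We have $\int|f''|\le4B$, so Taylor's formula gives $\int|f'|\le(2/t)\int|f|+2Bt$ for every $t>0$. Also $\E\int z^2|f|\le2v$, so $\E\int|zf|\le(2v\,\E\int|f|)^{1/2}$. The display therefore tends to zero. As $\E\xi_i^4\le C$, the convergence also holds in mean square.
\end{proof}

The idea of estimating an influence function from an estimator is due to \citet{klaassen1987}. The next lemma is a version for martingale increments that needs only a small proportion of extra observations.

\begin{lemma}\label{lem:resample}
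Let $O_1,\dots,O_N$ be independent with any common law, where $N\ge n+2$. Let $W=W(O_1,\dots,O_n)$ be square integrable, and put $\Delta_t=\E(W\mid O_1,\dots,O_t)-\E(W\mid O_1,\dots,O_{t-1})$. There are functions $\widehat\Delta_t$ of $O_1,\dots,O_N$, built from $W$ without using the law, such that
\[
\E(\widehat\Delta_t\mid O_1,\dots,O_t)=\Delta_t,\qquad \sum_{t=1}^n\E\widehat\Delta_t^2\le\frac{4(N-1)}{N-1-n}\,\E W^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sym_t$ average a function over all permutations of $O_{t+1},\dots,O_N$. Let $W^{(t)}$ be $W$ with $O_t$ replaced by $O_N$, and put $\widehat\Delta_t=\Sym_t(W-W^{(t)})$. The conditional mean is $\Delta_t$ for every permutation, and hence for their average.

Write $F=\sum_JF_J$ for the orthogonal decomposition of a function of independent variables, in which $F_J$ depends only on $(O_j)_{j\in J}$ and has mean zero in each of them \citep{hoeffding1948}. Let $I=\{t+1,\dots,n\}\cup\{N\}$ and $\varrho=n/(N-1)$, so that $|I|/(N-t)\le\varrho$. We claim that if $F$ depends only on $O_1,\dots,O_t$ and $(O_j)_{j\in I}$, then
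\begin{equation}\label{eq:sym}
\E(\Sym_tF)^2\le\sum_J\varrho^{|J\cap I|}\,\E F_J^2 .
\end{equation}
Indeed, take $J_0\subset\{1,\dots,t\}$ and $J_1\subset\{t+1,\dots,N\}$. The component of $\Sym_tF$ indexed by $J_0\cup J_1$ is the average over permutations $\varpi$ of a relabeled copy of $F_{J_0\cup\varpi^{-1}(J_1)}$. That copy vanishes unless $\varpi^{-1}(J_1)\subset I$, an event of probability at most $\varrho^{|J_1|}$. By the Cauchy--Schwarz inequality, the second moment of the component is at most $\varrho^{|J_1|}$ times the average of $\E F^2_{J_0\cup\varpi^{-1}(J_1)}$. Summing over $J_0$ and $J_1$ proves (\ref{eq:sym}).

The components $W_J$ with $t\notin J$ cancel in $W-W^{(t)}$. Apply (\ref{eq:sym}) to $\sum_{J\ni t}W_J$, and to the same function with $O_t$ replaced by $O_N$. This gives
\[
\E\widehat\Delta_t^2\le4\sum_{J\ni t}\varrho^{|\{j\in J:\,j>t\}|}\,\E W_J^2 .
\]
As $t$ runs through a fixed $J$, the exponents are distinct. Summing over $t$ gives at most $4\E W^2/(1-\varrho)$.
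\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $\mu=0$ and $|\beta_1|\ge|\beta_2|\ge\cdots$. Let $k=k\{(1+\eta)n\}$. Comparing with $k=0$ in (\ref{eq:V}) shows that $k\le Cn/\lambda\le p/2$. Put $\gamma=(\beta_{k+1},\dots,\beta_p)^\top$. Then $u_j=v_{k+j}$ and $v=V\{(1+\eta)n\}$, and the minimality of $k$ gives (\ref{eq:nothing}).

Keep the first $k$ coefficients fixed and replace the others by the random vector $b$. Independently, draw $\theta$ from the density $\chi(\theta)=(2/r_n)\cos^2\{\pi(\theta-\tau_0/2)/r_n\}$ on $|\theta-\tau_0/2|\le r_n/2$. Its Fisher information is $4\pi^2/r_n^2=o(n)$. Let $U$ collect the external randomness of the procedure and the first $k$ covariates of all patients. From now on $X_i$ denotes the other covariates and $Z_i=X_i^\top b+\varepsilon_i$. Extend $O_i=(X_i,Z_i)$ to $i\le N_1$.

By induction, $S_i$ is a function of $(\theta,U,O_1,\dots,O_{i-1},X_i)$, and $W=\hat\tau/2-\theta$ is a function of $(\theta,U,O_1,\dots,O_n)$. Neither function involves $b$. It suffices to prove $n\E W^2\ge v-o(1)$, and we may assume that $\E W^2<\infty$.

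Given $\theta$, $b$, $U$ and the covariates, the density of the outcomes is a product of Gaussian densities, in which $S_i$ is determined by the earlier outcomes. Its score for $\theta$ is $\sum_iS_i\varepsilon_i/\sigma^2$. Integrating by parts in $\theta$, as in the van Trees inequality \citep{gill1995}, gives
\begin{equation}\label{eq:vt}
1=\E\Big[W\Big\{\sum_{i=1}^n\frac{S_i\varepsilon_i}{\sigma^2}+\frac{\chi'(\theta)}{\chi(\theta)}\Big\}\Big].
\end{equation}
Let $\mathcal F_t=\sigma(\theta,b,U,O_1,\dots,O_t)$ and $d_i=\E(S_iZ_i/v\mid\mathcal F_{i-1})$. Since $\E(S_i\varepsilon_i\mid\mathcal F_{i-1})=0$, the score is the sum of the two martingales
\[
M_1=\sum_{i=1}^n(S_iZ_i/v-d_i),\qquad M_2=\sum_{i=1}^n(S_i\xi_i+d_i).
\]
The first satisfies $\E M_1^2\le n/v$. For the second, apply Lemma~\ref{lem:resample} with $N=N_1$, conditionally on $(\theta,b,U)$. Orthogonality of martingale increments gives
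\[
\E(WM_2)=\sum_t\E(\Delta_tS_t\xi_t)=\sum_t\E(\widehat\Delta_tS_t\xi_t)=\sum_t\E\{\widehat\Delta_tS_t\,\E(\xi_t\mid O_1,\dots,O_{N_1})\}.
\]
The last equality holds because $\widehat\Delta_tS_t$ is a function of $(\theta,U,O_1,\dots,O_{N_1})$, and $(\theta,U)$ is independent of $(b,O_1,\dots,O_{N_1})$. By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:score} and~\ref{lem:resample}, $|\E(WM_2)|\le(\E W^2)^{1/2}\,o(\sqrt n)$. Substituting in (\ref{eq:vt}) yields
\[
1\le(\E W^2)^{1/2}\{\sqrt{n/v}+o(\sqrt n)\},
\]
which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:select}: the variance left after selection}

The first-stage assignments are independent of the covariates and errors. Condition on them, and express the data in an orthonormal basis of the complement of the group-by-arm indicators. This gives $N=n-o(n)$ independent observations from $Z=\X\beta+\varepsilon$, and $\RSS_J$ is the residual sum of squares of $Z$ on $\X_J$.

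Order the coefficients by decreasing size, and let $m=\lfloor n/K\rfloor$ and $H=\{1,\dots,m\}$. For $j\le\bar k$, we have $\log\binom pj\le\lambda j+j\log(en/j)\le\lambda j+o(n)$. So the number of sets with $|J|\le\bar k$ and $|J\setminus H|=j$ is at most $2^m\binom pj\le e^{\lambda j+o(n)}$. The number of all sets with $|J|\le\bar k$ is at most $e^{2Kn}$.

The vector $R_J=Z-\X_J\beta_J\sim\cN(0,v(J)I_N)$ is independent of $\X_J$. Hence $\RSS_J=\|R_J\|^2\Omega_J$, where $\Omega_\emptyset=1$ and otherwise $\Omega_J\sim\mathrm{Beta}\{(N-|J|)/2,|J|/2\}$.

\textbf{Step 1: the norms.} A chi-square tail bound and a union bound over the $2^m=e^{o(n)}$ subsets of $H$ give $\|R_{J\cap H}\|^2\ge Nv(J\cap H)\{1-o_p(1)\}$, uniformly in $J$. Further, $\|R_J-R_{J\cap H}\|^2$ is $\|\beta_{J\setminus H}\|^2$ times a $\chi^2_N$ variable, and $\|\beta_{J\setminus H}\|^2\le B\bar k/(m+1)\le B/K^3$. We have $\p(\chi_N^2>12Kn)\le2^{N/2}e^{-3Kn}$. So with probability tending to one, all these squared distances are at most $12Bn/K^2$. Therefore, uniformly in $J$,
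\[
N\log(\|R_J\|^2/N)\ge N\log v(J\cap H)-o_p(n).
\]

\textbf{Step 2: the angles.} If $\Omega\sim\mathrm{Beta}(a,a')$, then
\[
\E\,\Omega^{-(a-1)}=\frac{\Gamma(a+a')}{\Gamma(a)\Gamma(a'+1)}\le\Big\{\frac{e(a+a')}{a'}\Big\}^{a'},
\]
where $\Gamma$ now denotes the gamma function. For $\Omega_J$ this bound is $(eN/|J|)^{|J|/2}=e^{o(n)}$. Markov's inequality and the count above show that, uniformly in $J$,
\[
-(N-|J|-2)\log\Omega_J\le2\lambda|J\setminus H|+o_p(n).
\]
We may replace $N-|J|-2$ by $N$, because $\lambda\bar k(\bar k+2)/n\le K(\bar k+2)=o(n)$.

\textbf{Step 3: comparison.} Put $J_0=\widehat J_g\cap H$. By Steps 1 and 2, the minimum in (\ref{eq:select}) is at least $N\log v(J_0)+2\lambda|J_0|-o_p(n)$. Let $x=(1-\eta)n$ and $k=k(x)$. Since $k\le Cn/\lambda$, the set $\{1,\dots,k\}$ is a candidate in (\ref{eq:select}). Using $\RSS_J\le\|R_J\|^2$ for this set, we find
\[
N\log v(J_0)+2\lambda|J_0|\le N\log v_k+2\lambda k+o_p(n).
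\]
On the other hand, (\ref{eq:V}) gives $x\log v(J_0)+2\lambda|J_0|\ge x\log v_k+2\lambda k$. Subtract, and divide by $N-x\ge\eta n/2$, to obtain $\log v(J_0)\le\log V(x)+o_p(1)$. Since $v(\widehat J_g)\le v(J_0)\le2B$, the bound holds in expectation. \qed

\subsection{Proof of Theorem~\ref{thm:design}: optimal precision by design}

(a) Reverse all assignments in one group. This preserves the span of the group-by-arm indicators, which contains the treatment term of the outcomes. So every $\RSS_J$ and every selected set is unchanged. The imbalances of that group change sign, and the coin probabilities are symmetric. The reversed assignment vector therefore has the same probability as the original. Only one $\Xi_g$ changes sign. Unbiasedness follows from $\hat\tau_{\sf DM}-\tau=(2/n)\sum_g\Xi_g$.

(b) By (a), $n\E(\hat\tau_{\sf DM}-\tau)^2=(4/n)\sum_g\E\,\Xi_g^2$. Fix $g$, and condition on the first-stage data of the other groups. This fixes $J=\widehat J_g$; put $j=|J|$. The assignments in group $g$ then depend only on coins and on that group's covariates in $J$. The residuals $Z_i-\mu-X_{i,J}^\top\beta_J$ in the group are independent $\cN(0,v(J))$ variables, independent of these. The intercept cancels within pairs. If the group has $n_2$ second-stage pairs, and $\Lambda_t$ is its imbalance after $t$ of them, then
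\begin{equation}\label{eq:Xi}
\E\,\Xi_g^2=2(n_1+n_2)v(J)+\E(\beta_J^\top\Lambda_{n_2})^2 .
\end{equation}
Here $n_2=n/(2K^2)+O(1)$. The last term vanishes if $j=0$, so let $j\ge1$.

We have $\Lambda_0\sim\cN(0,2n_1I_j)$ and $\Lambda_{t+1}=\Lambda_t+S(x-x')$, where $x,x'$ are independent $\cN(0,I_j)$ vectors and $\E(S\mid\Lambda_t,x,x')=-(2\rho-1)\,\mathrm{sign}(\Lambda_t^\top x)$. Put $c_0=(2\rho-1)\sqrt{2/\pi}$ and $\Upsilon_t=\|\Lambda_{t+1}\|^2-\|\Lambda_t\|^2$. Then
\[
\E(\Upsilon_t\mid\Lambda_t)=-2c_0\|\Lambda_t\|+2j,\qquad \E(\Upsilon_t^2\mid\Lambda_t)\le C(\|\Lambda_t\|^2+j^2).
\]
The increment of $\|\Lambda_t\|^4$ is $2\|\Lambda_t\|^2\Upsilon_t+\Upsilon_t^2$. By Young's inequality, its conditional mean is at most $-c_0\|\Lambda_t\|^3+Cj^3$. Summing over $t<n_2$ shows that, for some $t<n_2$,
\[
\E\|\Lambda_t\|^3\le C(j^2n_1^2/n_2+j^3)\le Cj^2n .
\]
Each later pair adds at most $2j$ to the mean squared imbalance, so $\E\|\Lambda_{n_2}\|^2\le Cj^{4/3}n^{2/3}+2jn_2$. The law of $\Lambda_{n_2}$ is rotation invariant, and $j\le n/K^4$. Consequently
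\[
\E(\beta_J^\top\Lambda_{n_2})^2=\|\beta_J\|^2\,\E\|\Lambda_{n_2}\|^2/j\le CnK^{-4/3}.
\]
Remove the conditioning in (\ref{eq:Xi}), sum over the $K$ groups, and apply Proposition~\ref{prop:select}. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}: minimax precision}

The assumptions imply $s=o(n)$, $p/n\to\infty$, $2s\lambda/n\to c$ and $\binom ps^{2/n}\to e^c$.

For the lower bound, take $0<c'<c$ and $\eta\in(0,1)$ with $(1+\eta)c'<c$. Use Special case~\ref{case:equal} with $\mu=0$ and $r^2=\sigma^2(e^{c'}-1)$. Every coefficient vector in $\mathcal O(\beta)$ gives a law in $\mathcal P$, since $\E Z_1^8=105(\sigma^2e^{c'})^4$. For large $n$ we have $V\{(1+\eta)n\}=\sigma^2e^{c'}$. Apply Theorem~\ref{thm:lower} and let $c'\uparrow c$.

For the upper bound, fix $B>\max(c,1+M_8^{1/4})$. Use complete randomization and $\hat\tau_{\sf NS}$, with equal weights on the $\binom ps$ subsets of size $s$. On the event $\|Z\|^2\le Bn$, apply Theorem~\ref{thm:free} conditionally on the population. With $b$ as in the definition of $\mathcal P$,
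\[
\bar v\le\binom ps^{2/n}\Big\{\frac1n\sum_{i=1}^n(Z_i-X_i^\top b)^2+\frac1B\Big\}.
\]
So this event contributes at most $4e^c(\sigma^2+1/B)+o(1)$ to the scaled risk. Its complement has probability $O(n^{-2})$, by Markov's inequality for the fourth power of $\sum_i(Z_i^2-\E Z_i^2)$. Also $\E\delta^4=O(n_0^{-2})$. By (\ref{eq:crude}) and the Cauchy--Schwarz inequality, the complement contributes $O(n_0^{-1}+n^{-1}\log^4n)$. Letting $B\to\infty$ after $n\to\infty$ gives the upper bound $4\sigma^2e^c$.

The lower bound used only Gaussian linear models, and the upper bound used only complete randomization. This proves the last assertion. \qed

\end{appendices}

\end{document}
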